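# One Set of Centers for All Gaussian Scale-Mixture Kernels

Claude

*Autonomous unpublished manuscript*

***Abstract*—We show that the sample points for kernel interpolation and regression can be fixed before the kernel is known, at almost no cost. We treat all scale mixtures of isotropic Gaussians, which include the exponential quadratic, Matérn and rational quadratic kernels with every length-scale and smoothness. Every compact connected set in $\mathbb R^n$ contains $O(N\log N)$ points whose worst case uniform error, for all these kernels at once, is at most a constant times that of the best $N$ linear measurements designed for the kernel in question. The constants depend only on $n$, and no cone condition is needed. For $n\ge2$ the logarithm cannot be removed. On sets with an interior point $O(N)$ points suffice, with constants depending on the set, while some disconnected sets require order $N^2$ points. The upper bounds are existence results.**

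## I. Introduction

Kernel methods approximate an unknown function from its values at a set of centers. The best centers depend on the kernel, but in practice the centers usually come first. The length-scale and smoothness of the kernel are fitted only after the function has been evaluated. We would therefore like centers that are good for whichever kernel is eventually used.

The usual answer is to make the fill distance small. Young and Leith [1] support this choice for every kernel with $2k$ continuous derivatives, proving a uniform error of order $N^{-k/n}$ on domains with an interior cone condition. They ask what can be obtained from other descriptions of the domain and the centers. Their bound is a rate for a whole smoothness class, and a particular kernel on a particular domain may allow a far smaller error. On irregular domains a small fill distance may also be of little use, as we show in Section IX.

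In this paper we ask whether one set of centers can match, for each kernel separately, the best method designed for that kernel. For scale mixtures of isotropic Gaussians on a compact connected domain we prove that it can, up to a constant factor in the error and a logarithmic factor in the number of points. The domain may have cusps, be a fractal curve, or lie on a surface of lower dimension. We also prove that the logarithm is necessary for some connected domains when $n\ge2$, and that connectedness cannot simply be dropped.

## II. Related Work

Error bounds in terms of the fill distance are developed in [2], and for infinitely smooth kernels in [3]. Like [1], they need a regular domain. Distance-based designs were proposed for Gaussian process models in [4]. Wenzel, Santin and Haasdonk [5] remove the cone condition by selecting the centers greedily. Neumayer, Pozharska and Ullrich [6] compare greedy centers with the best linear measurements for every bounded kernel, and Neumayer and Ullrich [7] obtain a direct comparison using $D$-optimal designs. The centers in [5]–[7] depend on the kernel. We use the benchmark of [6], [7], but meet it with one set for a whole class of kernels.

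The closest kernel-independent result we know is that of Avron et al. [8]. They give one sampling distribution on an interval that is nearly optimal for every stationary kernel. Their kernel class is larger than ours, but their result is one-dimensional, concerns the mean square error, and holds with high probability for each fixed problem. Universal point sets for families of trigonometric spaces are studied in [9].

Our proofs use standard facts about reproducing kernels [10], the description of the Gaussian space through the Fock space [11], [12], and Berezin's trace formula [13]. Choosing points by maximising a determinant is classical [14] and also underlies [7]. The new steps are a power inequality for Gaussian widths, a single kernel that dominates the class, and a determinant criterion whose noise model depends on the points being chosen.

## III. Outline of Result

Let $d_N(\mathcal K)$ be the smallest worst case uniform error on $\mathcal X$ that is achievable from $N$ linear measurements, over the unit ball of the space $\mathcal H_{\mathcal K}$. Our main result, Theorem 3, gives for every compact connected $\mathcal X\subset\mathbb R^n$ a set $X\subseteq\mathcal X$ of at most $CN\log(2N)$ points such that

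$$\|g-\hat g_\lambda\|_{L_\infty(\mathcal X)}\le C\big(d_N(\mathcal K)+\sqrt\lambda\big)\|g\|_{\mathcal H_{\mathcal K}}$$

for every Gaussian scale mixture $\mathcal K$, every $g\in\mathcal H_{\mathcal K}$ and every $\lambda\ge0$. Here $\hat g_\lambda$ is the usual kernel regression estimate.

Section V shows that the long length-scales of all kernels with $d_N\le1$ can be controlled by one kernel. Section VI chooses centers for this kernel that also tolerate all the short length-scales. Section VII combines the two steps, and Section VIII gives the lower bounds.

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $n$ and may change from line to line.

## IV. Reproducing Kernel Hilbert Spaces

Let $\mathcal X\subset\mathbb R^n$ be compact and nonempty. All kernels are positive semidefinite. We write $\mathcal K_x=\mathcal K(\cdot,x)$, and $\mathcal K\preceq\mathcal L$ when $\mathcal L-\mathcal K$ is a kernel. For finite $X\subseteq\mathcal X$ and $\lambda>0$, the estimate $\hat g_\lambda$ minimises
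$$\sum_{y\in X}(h(y)-g(y))^2+\lambda\|h\|^2$$
over $h\in\mathcal H_{\mathcal K}$, and $\hat g_0$ is the interpolant of minimal norm. Define

$$P_\lambda(x;\mathcal K,X)^2=\min_{w\in\mathbb R^X}\Big\{\Big\|\mathcal K_x-\sum_{y\in X}w_y\mathcal K_y\Big\|^2+\lambda|w|^2\Big\},\qquad e_\lambda(\mathcal K,X)=\sup_{x\in\mathcal X}P_\lambda(x;\mathcal K,X).$$

A minimiser $w$ gives the weights of $\hat g_\lambda(x)$, so

$$\|g-\hat g_\lambda\|_{L_\infty(\mathcal X)}\le e_\lambda(\mathcal K,X)\,\|g\|.\tag{1}$$

The quantity $P_\lambda$ increases with $\mathcal K$ and $\lambda$, and decreases when points are added to $X$. Moreover $P_0(x)$ is the largest value of $|g(x)|$ over $g$ in the unit ball vanishing on $X$. Thus $e_0$ is exactly the worst case interpolation error. For a positive definite matrix $A$ indexed by a finite set $Y\ni x$, Schur complements give

$$P_0(x;A,Y\setminus\{x\})^2=\frac{\det A}{\det A|_{Y\setminus\{x\}}}=\frac1{(A^{-1})_{xx}}.\tag{2}$$

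**Definition 1.** The width of $\mathcal K$ on $\mathcal X$ is
$$d_N(\mathcal K)=\inf_{\dim V\le N}\ \sup_{x\in\mathcal X}\operatorname{dist}(\mathcal K_x,V)=\inf_{\dim V\le N}\ \sup_{g\perp V,\ \|g\|\le1}\|g\|_{L_\infty(\mathcal X)},$$
where $V$ ranges over subspaces of $\mathcal H_{\mathcal K}$.

The second expression shows that no deterministic method using $N$ continuous linear measurements has worst case error below $d_N(\mathcal K)$. In the first expression, any feature map for $\mathcal K$ may replace $x\mapsto\mathcal K_x$.

**Definition 2.** Put $G_a(x,y)=e^{-a|x-y|^2/2}$. The class $\mathcal G$ of Gaussian scale mixtures consists of the kernels $\int_{[0,\infty)}G_a\,d\nu(a)$, where $\nu$ is a finite positive measure.

By Schoenberg's theorem [15], these are exactly the continuous radial kernels whose profile is positive semidefinite in every dimension.

Put $F_a(x,y)=e^{a\,x\cdot y}$. For $a>0$ its complex extension $e^{a\,z\cdot\bar z'}$ is the kernel of the Fock space of entire functions on $\mathbb C^n$, with
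$$\|f\|^2=(a/\pi)^n\int_{\mathbb C^n}|f(z)|^2e^{-a|z|^2}dz.$$
The map $f\mapsto u=e^{-a\,z\cdot z/2}f$ takes the members that are real on $\mathbb R^n$ isometrically onto $\mathcal H_{G_a}$ [11], [12]. Consequently

$$\|u\|_{\mathcal H_{G_a}}^2=(a/\pi)^n\int_{\mathbb C^n}|u(z)|^2e^{-2a|\operatorname{Im}z|^2}dz.\tag{3}$$

**Lemma 1.** *The following hold.*

1. *If $\mathcal K\preceq\mathcal L$ then $d_N(\mathcal K)\le d_N(\mathcal L)$. For any two kernels, $d_{N+N'}(\mathcal K+\mathcal L)^2\le d_N(\mathcal K)^2+d_{N'}(\mathcal L)^2$.*
2. *If the matrix of $\mathcal K$ on some $2N$ points of $\mathcal X$ is at least $\mu I$, then $d_N(\mathcal K)^2\ge\mu/2$.*
3. *For $0<a\le b$ we have $G_a\preceq(b/a)^{n/2}G_b$ and $G_a\preceq CF_{3a}$.*
4. *The function $e^{-a|x|^2/2}\prod_{i=1}^r(b_i+v_i\cdot x)$ has squared norm at most $\prod_{i=1}^r(b_i^2+r|v_i|^2/a)$ in $\mathcal H_{G_a}$.*

*Proof.* For part 1, the map $\mathcal L_x\mapsto\mathcal K_x$ extends to a contraction, and a direct sum of feature maps is a feature map for the sum. For part 2, the squared distances of $2N$ orthonormal vectors to an $N$-dimensional space add up to at least $N$, and we apply part 1.

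The first claim of part 3 follows by comparing Fourier transforms. For the second, the power series of $\gamma(x)=e^{-a|x|^2/2}$ shows that it has squared norm $(4/3)^{n/2}$ for the kernel $F_{2a}$. Hence $\gamma(x)\gamma(y)\preceq CF_{2a}$, and we multiply by $F_a$.

For part 4, write $F_a=(F_{a/r})^r$. The $i$th factor has squared norm $b_i^2+r|v_i|^2/a$ for $F_{a/r}$. Norms are submultiplicative under products of kernels [10]. □

## V. Bounds on Gaussian Widths

We first show that multiplying the number of correct digits by a constant costs only a constant factor in dimension. This holds on every set, although the widths themselves may decay very irregularly.

**Lemma 2.** *For every $\mathcal X$, every $a>0$ and all integers $p,N\ge1$,*
$$d_{2p^{n+1}N}(G_{pa})^2\le2\,d_N(G_a)^{2p}.$$

*Proof.* Let $k_z$ be the normalised kernel function at $z$ in the Fock space with parameter $a$. On $\mathbb R^n$ the map $x\mapsto k_x$ is a feature map for $G_a$. For a positive operator $T$, Parseval's identity applied to $T^{1/2}$ gives the trace formula

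$$\operatorname{tr}T=(a/\pi)^n\int_{\mathbb C^n}\langle Tk_z,k_z\rangle\,dz.\tag{4}$$

Take $\varepsilon>d_N(G_a)$ and a real subspace of dimension at most $N$ within distance $\varepsilon$ of every $k_x$, $x\in\mathcal X$. Let $\theta(z,z')$ be the reproducing kernel of the orthogonal complement of its complexification. Put $t(z)=\theta(z,z)e^{-a|z|^2}$. Then $0\le t\le1$ on $\mathbb C^n$ and $t\le\varepsilon^2$ on $\mathcal X$. By (4),
$$(a/\pi)^n\int(1-t)\,dz\le N.$$

Since $0\preceq\theta\preceq F_a$ on $\mathbb C^n$, the Schur product theorem gives $0\preceq\theta^p\preceq F_{pa}$. So $\theta^p$ is the kernel of an operator $0\le S\le I$ on the Fock space with parameter $pa$. Applying (4) in that space, and using $1-t^p\le p(1-t)$, we get
$$\operatorname{tr}(I-S)=(pa/\pi)^n\int(1-t^p)\,dz\le p^{n+1}N.$$

Let $W$ be the spectral subspace of $I-S$ for $(1/2,1]$. Its dimension is at most $2p^{n+1}N$, and the projection onto $W^\perp$ is at most $2S$. For $x\in\mathcal X$, the normalised kernel function at $x$ therefore has squared distance at most $2t(x)^p\le2\varepsilon^{2p}$ from $W$.

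Finally, $\theta(\bar z,\bar z')=\overline{\theta(z,z')}$, so $S$ commutes with the conjugation $f(z)\mapsto\overline{f(\bar z)}$. Hence $W$ is the complexification of a real subspace. Let $\varepsilon$ decrease to $d_N(G_a)$. □

The class $\mathcal G$ is invariant under translations and dilations. In this section and the next we assume that $0\in\mathcal X$ and $\operatorname{diam}\mathcal X=1$.

**Definition 3.** If $\mathcal X$ has at least $2N$ points, $q_N$ is the largest $q$ for which it contains $2N$ points with mutual distances at least $q\operatorname{diam}\mathcal X$.

A volume comparison gives $N\le Cq_N^{-n}$. A maximal subset with mutual distances greater than $q_N$ has fewer than $2N$ points, and every point of $\mathcal X$ is within $q_N$ of it.

**Theorem 1.** *Let $\mathcal X$ have at least $2N$ points, and let $\mathcal K_s\in\mathcal G$ be finitely many kernels with $d_N(\mathcal K_s)\le1$. There are kernels $\mathcal K^*,\mathcal R_s\in\mathcal G$ and an integer $M\le CN\log(2/q_N)$ such that*
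$$\mathcal K_s\preceq2^{n/2}\mathcal K^*+\mathcal R_s,\qquad\mathcal R_s(x,x)\le4,\qquad d_M(\mathcal K^*)\le C.$$
*If $\mathcal X$ contains a ball of radius $\rho$, the same holds with $M\le CN$ and constants depending on $n$ and $\rho$. No constant depends on the number of kernels.*

*Proof.* Write $q=q_N$, and let $\nu_s$ be the mixing measure of $\mathcal K_s$.

*Step 1: short length-scales.* By a packing estimate there is a power of two $a^*$, with $1\le a^*\le C/q^2$, such that for $a\ge a^*$ the matrix of $G_a$ on any $q$-separated set has off-diagonal row sums at most $1/2$. This matrix is then at least $I/2$. Lemma 1 gives $\nu_s([a^*,\infty))\le4$. Let $\mathcal R_s$ be the part of $\mathcal K_s$ coming from $[a^*,\infty)$.

From now on $a$ ranges over the integer powers of two below $a^*$. Put
$$w(a)=\max_s\nu_s([a,2a)),\qquad\mathcal K^*=\max_s\nu_s(\{0\})+\sum_aw(a)G_{2a}.$$
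The sum of the weights is finite. By Lemma 1, $\mathcal K_s\preceq2^{n/2}\mathcal K^*+\mathcal R_s$ and $\nu_s([a,2a))G_a\preceq2^{n/2}\mathcal K_s$. Setting $\varepsilon_a=d_{2N}(G_a)\le1$, we obtain

$$w(a)\varepsilon_a^2\le w(a)\,d_N(G_a)^2\le2^{n/2},\qquad\varepsilon_a^2\le2\big(1-e^{-aq^2/2}\big)\le aq^2.\tag{5}$$

The second bound uses the span of the kernel functions at the maximal subset described after Definition 3.

*Step 2: intermediate length-scales.* There are at most $C\log(2/q)$ values with $1\le a<a^*$. For each of them, Lemma 2 with $p=2$ and (5) give
$$w(a)\,d_{2^{n+3}N}(G_{2a})^2\le2w(a)\varepsilon_a^4\le Caq^2.$$
These bounds add up to at most $C$. By Lemma 1, this part of $\mathcal K^*$ has width at most $C$ in dimension $CN\log(2/q)$.

*Step 3: long length-scales.* It remains to treat $a=2^{-i}$ for all $i\ge1$. Write $w_i=w(2^{-i})$. We begin with a crude bound on these weights.

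Take $q$-separated points $z_0,\dots,z_N\in\mathcal X$ and the functions
$$u_j(x)=e^{-a|x|^2/2}\prod_{l\ne j}\frac{(x-z_l)\cdot(z_j-z_l)}{|z_j-z_l|^2}.$$
By Lemma 1, $\|u_j\|^2\le(2N/(aq^2))^N$. Every subspace of codimension $N$ contains a combination $\sum_jc_ju_j$ with $\max_j|c_j|=1$. Such a combination has absolute value at least $e^{-1/2}$ at some $z_j$. Hence
$$d_N(G_a)^{-2}\le e(N+1)^2\big(2N/(aq^2)\big)^N.$$
By (5), $w_i\le2^{m_0i}$ with $m_0=CN\log(2N/q)$.

Divide the indices with $w_i\ge2^i$ into classes labelled by $m\in\{1,2,4,\dots\}$, according to
$$2^{mi}\le w_i<2^{2mi}.$$
There are at most $1+\log_2m_0\le C\log(2/q)$ nonempty classes. Each has a largest index $i(m)$, because $\sum_iw_i<\infty$. For $i$ in class $m$ and any integer $j\ge0$,

$$w_i2^{-ij}\le2^{-i}\,2^{(3m-j)i}\le2^{-i}\big(1+2^{(3m-j)i(m)}\big)\le2^{-i}\big(1+w_{i(m)}^3\,2^{-i(m)j}\big).\tag{6}$$

For the other indices, $w_i2^{-ij}\le2^{-i}$ whenever $j\ge2$.

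Now $G_{2a}\preceq CF_{6a}$, and $F_{6a}=\sum_ja^j\Pi_j$, where $\Pi_j=(6x\cdot y)^j/j!$ is a kernel. Comparing coefficients by (6) gives

$$\sum_{i\ge1}w_iF_{6\cdot2^{-i}}\preceq\Big(\sum_iw_i\Big)(\Pi_0+\Pi_1)+F_6+\sum_mw_{i(m)}^3F_{6\cdot2^{-i(m)}}.$$

The first term has rank at most $n+1$, and the second has diagonal at most $e^6$ on $\mathcal X$. For $a\le1/2$, the feature vectors of $F_{6a}$ on $\mathcal X$ are those of $G_{6a}$ multiplied by scalars of size at most $e^{3/2}$. Lemma 2 with $p=6$ and (5) therefore give
$$w(a)^3\,d_{4\cdot6^{n+1}N}(F_{6a})^2\le Cw(a)^3\varepsilon_a^{12}\le C\varepsilon_a^6\le Ca.$$
We sum this over the distinct values $a=2^{-i(m)}$. The total dimension is at most $CN\log(2/q)$ and the total squared width is at most $C$. The constant term of $\mathcal K^*$ has rank at most one. Together with Step 2, this proves the first assertion.

*Step 4: sets containing a ball.* Constants may now depend on $\rho$. Put $m=\lceil(2N)^{1/n}\rceil$. Then $\mathcal X$ contains a cubical grid with $m+1$ points per side and spacing $h=c/m$. In particular $a^*\le Cm^2$. We claim that

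$$w(a)\le Ce^{Cm^2/a}\quad(m\le a<a^*),\qquad w(a)\le(Cm/a)^{nm}\quad(a<m).\tag{7}$$

For the first bound, restrict the Fourier integral for $G_a$ to $[-\pi/h,\pi/h]^n$. Parseval's identity shows that its matrix on the grid is at least
$$\big(2\pi/(ah^2)\big)^{n/2}e^{-n\pi^2/(2ah^2)}I.$$
Now use Lemma 1 and (5).

For the second bound, repeat the argument at the start of Step 3 with the tensor product Lagrange polynomials of the grid. They have $nm$ affine factors, and in each coordinate the product of the denominators has absolute value at least $h^mm!\,2^{-m}\ge c^m$. The Gaussian factor is at least $e^{-m/2}$ on $\mathcal X$. This gives (7).

Represent $\mathcal K^*$ by the features $\omega\mapsto e^{\mathrm i\omega\cdot x}$ in $L_2$ of its spectral measure, regarded as a real Hilbert space. Approximate each feature by its Taylor polynomial of degree $p-1$ on $|\omega|\le p/3$, and by zero elsewhere. The approximants lie in a space of dimension at most $p^n$. The pointwise error is at most $\min\{1,(3|\omega|/p)^p\}$, and hence at most $(3|\omega|/p)^r$ for every $1\le r\le p$. The spectral measure of $G_{2a}$ has $2r$th moment at most $(Car)^r$. Therefore
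$$d_{p^n}(\mathcal K^*)^2\le\sum_aw(a)\big(Ca\,r_a/p^2\big)^{r_a}$$
for any integers $1\le r_a\le p$.

Take $p=Bm$, where $B$ is a large integer depending on $n$ and $\rho$. For $a\ge m$ choose $r_a=\lceil Bm^2/a\rceil$. By (7) the corresponding term is at most
$$Ce^{Cm^2/a}(C/B)^{Bm^2/a}\le Ce^{-m^2/a}.$$
For $a<m$ choose $r_a=p$. The term is at most
$$(Cm/a)^{nm}\big(Ca/(Bm)\big)^{Bm}\le a/m.$$
Both dyadic sums are bounded, and $p^n\le CN$. □

## VI. Choice of Centers

Centers that are good for $\mathcal K^*$ might still amplify the remainders $\mathcal R_s$, because the centers can cluster and the remainders can be correlated at any scale. To prevent this we attach to each finite set a matrix that dominates all Gaussians on it.

We use half-open dyadic cubes, translated so that $[-2,2)^n$ is one of them. For a cube $Q$ with center $c_Q$ and side $\ell_Q$, let $H_Q$ be the Hilbert space with orthonormal basis
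$$e_\alpha^Q(z)=\big((z-c_Q)/\ell_Q\big)^\alpha,\qquad\alpha\in\mathbb N_0^n.$$
This is the Hardy space, with real coefficients, of the polydisc with center $c_Q$ and radius $\ell_Q$. Its norm $\|\cdot\|_Q$ is at most the supremum norm on that polydisc. Put $A_Q(x,y)=\sum_\alpha e^Q_\alpha(x)e^Q_\alpha(y)$ for $x,y\in Q$, and $A_Q(x,y)=0$ otherwise. Summing geometric series gives, for $x,y\in Q$,

$$A_Q(x,x)\le C,\qquad|u(x)-u(y)|\le C\,\frac{|x-y|}{\ell_Q}\,\|u\|_Q.\tag{8}$$

If $Q'\subsetneq Q$, the polydisc of $Q'$ lies in the polydisc with center $c_Q$ and radius $3\ell_Q/4$. Hence

$$\sum_\alpha\|e^Q_\alpha\|_{Q'}^2\le C,\qquad\text{and so}\qquad\|u\|_{Q'}\le C\|u\|_Q.\tag{9}$$

**Definition 4.** A node of a finite set $Y\subseteq\mathcal X$ is a dyadic cube at least two of whose children meet $Y$. The matrix $Z_Y$, indexed by $Y$, is
$$Z_Y=I+\sum_{Q\text{ a node of }Y}A_Q.$$

The nodes are the branching cubes of the usual quadtree, and there are finitely many. If a dyadic cube contains at least two points of $Y$, the smallest dyadic cube containing those points is a node.

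**Lemma 3.** *There is a constant $C_1\ge1$, depending only on $n$, with the following properties. Let $x\in Y$ and suppose that $X=Y\setminus\{x\}$ is nonempty.*

1. *$G_a\preceq C_1Z_Y$ on $Y$ for all $a\ge0$.*
2. *$P_0(x;Z_Y,X)^2\le C_1$.*
3. *$Z_X\preceq Z_Y|_X$ and $\log\det Z_Y|_X\le\log\det Z_X+C_1$.*

*Proof.* For part 1, let $a>0$ and choose a dyadic side $\ell$ with $1\le a\ell^2<4$. Let $u\in\mathcal H_{G_a}$. For a cube $Q$ of side $\ell$, the mean value inequality bounds $\|u\|_Q^2$ by $C\ell^{-2n}$ times the integral of $|u|^2$ over the doubled polydisc. These polydiscs have bounded overlap, and $a|\operatorname{Im}z|^2\le C$ on them. By (3),
$$\sum_{\ell_Q=\ell}\|u\|_Q^2\le C\|u\|^2.$$
If $Y\cap Q$ is one point, represent the value of $u$ there using the term $I$ of $Z_Y$. If it has more points, represent $u|_{Y\cap Q}$ using the smallest node that contains them. By (8) and (9), the squared norm of $u|_Y$ for the kernel $Z_Y$ is at most $C\|u\|^2$. This is equivalent to the claimed domination [10]. The case $a=0$ follows by taking a limit.

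For part 2, let $Q_0$ be the smallest node containing $x$. Choose a child of $Q_0$ that meets $Y$ and does not contain $x$, and give it mass one. Distribute the mass recursively. If a cube contains one point of $Y$, that point receives its mass. Otherwise pass to the smallest node containing its points, and divide the mass equally between two children that meet $Y$. This defines a probability measure $\mu$ on $X$.

We evaluate the quadratic form of $Z_Y$ at $\delta_x-\mu$. The identity contributes at most $2$. A node $Q$ containing $x$ contains $Q_0$, and by (8) it contributes at most $C(\ell_{Q_0}/\ell_Q)^2$. These terms have a bounded sum. Any other node contributes at most $C\mu(Q)^2$. At depth $j$ of the recursion there are at most $2^j$ such nodes with positive mass, each of mass $2^{-j}$. Their contributions also have a bounded sum.

For part 3, every node of $X$ is a node of $Y$. The only possible new node is the smallest dyadic cube $Q$ that contains $x$ and meets $X$. If it is new, then $X\cap Q$ lies in one child of $Q$, and $Z_Y|_X=Z_X+A_Q|_X$. The increase in the log determinant is at most $\operatorname{tr}(Z_X^{-1}A_Q|_X)$. If $X\cap Q$ is one point, this is bounded by (8), since $Z_X\succeq I$. Otherwise $X\cap Q=X\cap Q'$ for a node $Q'\subsetneq Q$ of $X$. The trace is then at most $\sum_\alpha\|e^Q_\alpha\|_{Q'}^2$, which is bounded by (9). □

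**Theorem 2.** *Let $\mathcal K$ be any kernel with $d_M(\mathcal K)\le1$, where $M\ge1$, and let $E\subseteq\mathcal X$ be finite and nonempty. There is a nonempty $X\subseteq E$ with $|X|\le CM$ such that*
$$P_1(x;\mathcal K+\mathcal R,X)\le C$$
*for every $x\in E$ and every $\mathcal R\in\mathcal G$ with diagonal at most $1$.*

*Proof.* Put $\mathcal L=\mathcal K/(8C_1)$. Orthogonal projection gives kernels with $\mathcal L=\mathcal L_1+\mathcal L_2$, where $\mathcal L_1$ has rank at most $M$ and $\mathcal L_2(x,x)\le1/(4C_1)$ on $\mathcal X$. Define
$$\Phi(X)=\log\det(\mathcal L|_X+Z_X)-\log\det Z_X,$$
and choose a nonempty $X\subseteq E$ that maximises $\Phi(X)-|X|$.

Suppose that $|X|\ge4C_1M$. Write $Z=Z_X$ and regard all kernels as matrices on $X$. Since $Z\succeq I$, the matrix
$$Z^{-1}-(Z+\mathcal L_2)^{-1}\preceq Z^{-1}\mathcal L_2Z^{-1}$$
has trace at most $|X|/(4C_1)$. The matrix $(Z+\mathcal L_2)^{-1}-(Z+\mathcal L)^{-1}$ lies between $0$ and $I$ and has rank at most $M$. Hence
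$$\operatorname{tr}\big(Z^{-1}-(Z+\mathcal L)^{-1}\big)\le\frac{|X|}{2C_1}.$$
By (2) and Lemma 3, every diagonal entry of $Z^{-1}$ is at least $1/C_1$. So some $x\in X$ satisfies
$$\big((Z+\mathcal L)^{-1}\big)_{xx}\ge\tfrac12(Z^{-1})_{xx}.$$

By (2), deleting row and column $x$ lowers $\log\det(\mathcal L+Z)-\log\det Z$ by at most $\log2$. This difference equals $\log\det(I+\mathcal L^{1/2}Z^{-1}\mathcal L^{1/2})$, so it can only rise when the restriction of $Z$ is replaced by the smaller matrix $Z_{X\setminus\{x\}}$. Thus $\Phi(X\setminus\{x\})\ge\Phi(X)-\log2$. As $\log2<1$, this contradicts maximality. Therefore $|X|<4C_1M$.

Now take $x\in E\setminus X$ and put $Y=X\cup\{x\}$. Maximality, (2) and part 3 of Lemma 3 give
$$1\ge\Phi(Y)-\Phi(X)\ge\log\frac{P_0(x;\mathcal L+Z_Y,X)^2}{P_0(x;Z_Y,X)^2}-C_1.$$
By part 2 of Lemma 3, $P_0(x;\mathcal L+Z_Y,X)\le C$. By part 1, $\mathcal K+\mathcal R+I\preceq C(\mathcal L+Z_Y)$ on $Y$. Hence
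$$P_1(x;\mathcal K+\mathcal R,X)\le P_0(x;\mathcal K+\mathcal R+I,X)\le C.$$
For $x\in X$ we have $P_1\le1$ directly from the definition. □

## VII. Main Result

We can now combine the two constructions. A compactness argument passes from finitely many kernels to the whole class.

**Theorem 3.** *Let $\mathcal X\subset\mathbb R^n$ be compact with at least $2N$ points, where $N\ge1$. There is $X\subseteq\mathcal X$ with $|X|\le CN\log(2/q_N)$ such that*

$$e_\lambda(\mathcal K,X)\le C\big(d_N(\mathcal K)+\sqrt\lambda\big)\qquad\text{for all }\mathcal K\in\mathcal G,\ \lambda\ge0.\tag{10}$$

*Moreover:*

1. *If $\mathcal X$ is connected, then $|X|\le CN\log(2N)$, with all constants depending only on $n$.*
2. *If $\mathcal X$ contains a ball of radius $\rho\operatorname{diam}\mathcal X$, then $X$ can be chosen with $|X|\le CN$, with all constants depending only on $n$ and $\rho$.*

*Proof.* Normalise $\mathcal X$ as in Section V. Consider finitely many triples $(\mathcal K_s,\lambda_s,x_s)$, with $\mathcal K_s\in\mathcal G$, $\lambda_s>0$ and $x_s\in\mathcal X$. Divide $\mathcal K_s$ and $\lambda_s$ by $d_N(\mathcal K_s)^2+\lambda_s$, so that the width and the smoothing parameter are both at most one. Apply Theorem 1 to the resulting kernels. Then apply Theorem 2 to a constant multiple of $\mathcal K^*$, with $E$ the set of the $x_s$. Undoing the scaling, we get a set $X$ satisfying

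$$P_\lambda(x;\mathcal K,X)^2\le C\big(d_N(\mathcal K)^2+\lambda\big)\tag{11}$$

for each of the triples. Its size is at most a fixed integer $M'\le CN\log(2/q_N)$ that does not depend on the triples.

The definition of $P_\lambda$ also makes sense for tuples with repeated entries, and repeating an entry cannot increase it. For $\lambda>0$ it is continuous in the tuple. So for each triple, (11) defines a closed subset of the compact space $\mathcal X^{M'}$. We have shown that finitely many of these subsets always intersect. Hence one tuple satisfies (11) for all triples.

Let $X$ be the set of its entries. Repetitions do not affect $P_0$, and $P_0\le P_\lambda$. Letting $\lambda\to0$ gives $e_0(\mathcal K,X)\le Cd_N(\mathcal K)$ for all $\mathcal K\in\mathcal G$.

For $\lambda>0$, apply this to $\mathcal K+\lambda G_b\in\mathcal G$, whose squared width is at most $d_N(\mathcal K)^2+\lambda$. For $x\notin X$, as $b\to\infty$,
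$$P_0(x;\mathcal K+\lambda G_b,X)^2\longrightarrow P_\lambda(x;\mathcal K,X)^2+\lambda.$$
For $x\in X$ we have $P_\lambda^2\le\lambda$. This proves (10).

If $\mathcal X$ is connected, its projection onto a line through two points at maximal distance is an interval of length $\operatorname{diam}\mathcal X$. Hence $q_N\ge1/(2N)$, which gives the first claim. For the second, use the last part of Theorem 1 in the same proof. □

If $\mathcal X$ has fewer than $2N$ points, $X=\mathcal X$ satisfies (10). Together with (1), the theorem gives the bound stated in Section III. The budget also need not be known in advance.

**Corollary 1.** *Let $\mathcal X\subset\mathbb R^n$ be compact and connected, with more than one point. There is a sequence in $\mathcal X$ such that, for every $N$, its first $\lceil CN\log(2N)\rceil$ terms satisfy (10). If $\mathcal X$ is compact with an interior point, there is a sequence whose first $\lceil CN\rceil$ terms do so, with constants depending on $\mathcal X$.*

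*Proof.* List the sets of Theorem 3 for $N=1,2,4,\dots$ in order. Their sizes add up to the stated order, and adding centers does not increase $e_\lambda$. □

## VIII. Lower Bounds

For a single known continuous kernel, Theorem 2 and the same compactness argument give $e_0\le Cd_N$ with $CN$ centers; compare [7]. The next two results therefore measure the cost of not knowing the kernel. Both concern exact interpolation.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For every $n\ge2$ and all sufficiently large $N$, there is a compact connected $\mathcal X\subset\mathbb R^n$ such that every $X\subset\mathcal X$ with $|X|<cN\log N$ satisfies*
$$e_0(\mathcal K,X)>N\,d_N(\mathcal K)$$
*for some mixture $\mathcal K$ of two Gaussians.*

*Proof.* We work in a plane with coordinates $(x,y)$. Let $J$ be a large integer. Put $T=64^J$ and $\delta=T^{-2}$, and for $1\le j\le J$ put
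$$s_j=4^{-j}16^{-J},\qquad H_j=2^j16^J,\qquad D_j=2^{-j}4^J.$$
Note that $H_jD_j=T$. Comb $j$ consists of the $H_j$ teeth $\{x\}\times(0,\delta]$ with $x\in s_j\mathbb Z\cap[2\cdot2^{-j},3\cdot2^{-j})$. Let $\mathcal X$ be the union of the $J$ combs and the base $[0,2]\times\{0\}$.

Fix $j$, and put $L=D_j\log T$ and $a=1/(Ls_j^2)$. Then $a\delta^2\le T^{-2}$, and $L/H_j\to0$ uniformly in $j$ as $J\to\infty$. We first show that

$$d_{C_0T}(G_a)^2\le2e^{-30L}\tag{12}$$

for an absolute integer $C_0$.

In one variable, on an interval of radius $\tau$, the first $r$ Taylor features of $G_a$ about the midpoint leave squared error at most $(a\tau^2)^r/r!$. With $\tau=Ls_j$ and $r=\lceil30L\rceil$, this is at most $e^{-30L}$. An interval of length $b$ therefore needs $O(L+b/s_j)$ features at this accuracy, and the base needs $O(T)$.

Combs $1,\dots,j$ have at most $2H_j$ abscissae, and the abscissae of the other combs lie in $[0,2^{1-j}]$. So all the abscissae together need $O(H_j)$ features. The interval $[0,\delta]$ needs at most $15D_j$, because $(a\delta^2)^{15D_j}\le e^{-30L}$. Taking tensor products covers all the teeth with $O(H_jD_j)=O(T)$ features. This proves (12).

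Now let $|X|<JT$. Some tooth of some comb $j$ contains fewer than $D_j$ points of $X$. Use the values $L$ and $a$ for this $j$. Let $x_0$ be the abscissa of the tooth, and let $y_i$ be the heights of these points. Define $f(x,y)=u(x-x_0)v(y)$, where
$$u(t)=e^{-at^2/2}\,\frac{\sin(\pi t/s_j)}{\pi t/s_j},\qquad v(y)=e^{-ay^2/2}\,y\prod_i(y-y_i).$$

The function $u$ is an average of the functions $e^{-at^2/2}\cos\omega t$ over $0\le\omega\le\pi/s_j$. Each has squared norm $\cosh(\omega^2/a)\le e^{\pi^2L}$ in $\mathcal H_{G_a}$. By Lemma 1, $\|v\|\le1$, since $\delta^2+D_j/a\le1$ for large $J$. Thus $\|f\|\le e^{5L}$. Chebyshev's bound for monic polynomials gives a point of the tooth where
$$|f|\ge(\delta/4)^{D_j}\ge e^{-3L}.$$

The function $f$ vanishes at all centers on the base and on comb $j$. The other combs are at horizontal distance at least $2^{-j-1}$ from $x_0$, and there
$$|f|\le e^{-H_j^2/(8L)}\le e^{-100L}.$$
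Since $e^L\ge T\ge J$, we get $\sum_{z\in X}f(z)^2\le e^{-198L}$.

Choose $b$ so large that $G_b\succeq I/2$ on $X$, and put $\mathcal K=G_a+e^{-30L}G_b$. The minimal interpolant $h$ of $f|_X$ for the kernel $e^{-30L}G_b$ has norm at most $1$ and supremum at most $2e^{-99L}$. So $f-h$ vanishes on $X$, has norm at most $2e^{5L}$ in $\mathcal H_{\mathcal K}$, and has supremum at least $e^{-3L}/2$ on $\mathcal X$. With (12), this gives
$$e_0(\mathcal K,X)\ge\tfrac14e^{-8L},\qquad d_{C_0T}(\mathcal K)\le2e^{-15L}.$$

Given $N$, take the largest $J$ with $C_0T\le N$. Then $JT\ge cN\log N$, and $e^{7L}/8\ge T^7/8>N$ for large $N$. □

**Theorem 5.** *Let $N\ge4$, $m=\lfloor N/4\rfloor$ and $A\ge1$. There is a set $\mathcal X\subset\mathbb R$ of $m^2$ points such that every proper subset $X$ satisfies $e_0(G_a,X)>A\,d_N(G_a)$ for some $a>0$.*

*Proof.* Constants in this proof may depend on $m$. Take rapidly increasing numbers $R_1<\dots<R_m$, with $R_1\ge m$. Let $\mathcal X$ be the union of the clusters
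$$E_j=\{R_j+i/R_j:\ 0\le i<m\}.$$
Suppose that $X$ omits $x_0\in E_j$, and put $a=R_j^{-2}$. The function
$$f(x)=e^{-a(x-x_0)^2/2}\prod_{y\in\mathcal X\setminus\{x_0\}}\frac{x-y}{\max\{R_j,|x_0-y|\}}$$
vanishes on $X$, and has norm at most $C$ by Lemma 1. At $x_0$, each factor from $E_j$ has absolute value at least $R_j^{-2}$, and every other factor has absolute value at least $1/2$. Hence
$$e_0(G_a,X)\ge cR_j^{-2m+2}.$$

For comparison, choose all of $E_j$, one point from each later cluster, and $2m$ points from the union of the earlier clusters, or all of them if there are fewer. This uses at most $N$ points. Let $g$ in the unit ball of $\mathcal H_{G_a}$ vanish on them. By scaling, $|g^{(r)}|\le CR_j^{-r}$ for $r\le2m$. We apply the remainder formula for polynomial interpolation on the earlier clusters, and the mean value theorem on the later ones. This gives
$$d_N(G_a)\le C\Big(\frac{R_{j-1}}{R_j}\Big)^{2m}+\frac C{R_jR_{j+1}},$$
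where the first term is absent for $j=1$ and the second for $j=m$. If $R_{j+1}\ge BR_j^{2m}$ for all $j$, with $B$ large in terms of $m$ and $A$, the right side is less than $cR_j^{-2m+2}/A$. □

## IX. Discussion

### A. Kernel and Smoothing Parameter Selection

Because (10) holds for all $\mathcal K\in\mathcal G$ and all $\lambda$ at once, both may be selected after the data have been seen. The bound applies to the selected kernel whenever $g$ belongs to its space. Any $\lambda\le d_N(\mathcal K)^2$ changes the bound by at most a factor of two.

If $\mathcal K\in\mathcal G$ has $2k$ continuous derivatives, piecewise Taylor expansion of $x\mapsto\mathcal K_x$ on a cube containing $\mathcal X$ gives $d_N(\mathcal K)=O(N^{-k/n})$. For these kernels, Corollary 1 therefore gives the uniform rate of [1] on every compact set with an interior point, without a cone condition. For a fixed Gaussian, a single Taylor expansion shows that the same sequence has interpolation error $O(\exp(-cN^{1/n}\log N))$, with $c$ depending on the set.

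### B. Comparison with the Fill Distance

The domain of Theorem 4 shows that a nearly minimal fill distance cannot replace our choice of centers. Place $M\le N^2$ equally spaced points on its base. Their fill distance is $O(1/M)$, which is optimal up to a constant. The function $ye^{-(x^2+y^2)/2}$ has norm one for $G_1$ and vanishes at all these points, so the error is at least $cN^{-2}$. Yet $d_N(G_1)\le Ce^{-c\sqrt N}$, and Theorem 3 achieves this bound with $O(N\log N)$ centers.

## X. Conclusions and Further Work

For Gaussian scale mixtures on compact connected domains in dimension $n\ge2$, order $N\log N$ centers are sufficient, and in the worst case necessary, to match the best $N$ linear measurements for every kernel at once. Order $N$ centers suffice on a domain with interior, with constants depending on the domain. Disconnected sets can require order $N^2$.

Our proof uses compactness and does not give an efficient algorithm. Finding one is a natural next step. We have also not treated derivative errors, kernels with a separate length-scale in each coordinate, or an upper bound matching Theorem 5 on arbitrary compact sets.

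## References

[1] D. Young and D. Leith, "New convergence rates for function approximation using kernel methods."

[2] H. Wendland, *Scattered Data Approximation*. Cambridge University Press, 2005.

[3] C. Rieger and B. Zwicknagl, "Sampling inequalities for infinitely smooth functions, with applications to interpolation and machine learning," *Adv. Comput. Math.*, vol. 32, 2010.

[4] M. E. Johnson, L. M. Moore, and D. Ylvisaker, "Minimax and maximin distance designs," *J. Statist. Plann. Inference*, vol. 26, 1990.

[5] T. Wenzel, G. Santin, and B. Haasdonk, "Stability of convergence rates: Kernel interpolation on non-Lipschitz domains," arXiv:2203.12532, 2022.

[6] S. Neumayer, K. Pozharska, and T. Ullrich, "Greedy sampling designs via reduced basis methods: optimal recovery in the uniform norm," arXiv:2609.01578, 2026.

[7] S. Neumayer and T. Ullrich, "A sharp bound for sampling widths in the uniform norm: kernel $D$-optimal designs and oversampling," arXiv:2609.15556, 2026.

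[8] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh, "A universal sampling method for reconstructing signals with simple Fourier transforms," in *Proc. STOC*, 2019.

[9] V. N. Temlyakov, "Universal discretization," *J. Complexity*, vol. 47, 2018.

[10] N. Aronszajn, "Theory of reproducing kernels," *Trans. Amer. Math. Soc.*, vol. 68, 1950.

[11] V. Bargmann, "On a Hilbert space of analytic functions and an associated integral transform," *Comm. Pure Appl. Math.*, vol. 14, 1961.

[12] I. Steinwart, D. Hush, and C. Scovel, "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels," *IEEE Trans. Inform. Theory*, vol. 52, 2006.

[13] F. A. Berezin, "Covariant and contravariant symbols of operators," *Math. USSR Izv.*, vol. 6, 1972.

[14] M. C. Shewry and H. P. Wynn, "Maximum entropy sampling," *J. Appl. Statist.*, vol. 14, 1987.

[15] I. J. Schoenberg, "Metric spaces and completely monotone functions," *Ann. of Math.*, vol. 39, 1938.
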